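# Stationary Points of Smoothed Low Rank Representation: Polynomial Time or CLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lin and Yan smooth the Schatten-$p$ and $\ell_{2,q}$ terms of Low-Rank Representation (LRR) and show that the limit points of Iteratively Reweighted Least Squares (IRLS) are stationary. This work determines when such a guarantee can be made efficient, by IRLS or by any other method. Fix rational $p,q\in(0,2]$, and let the data, the model parameters and the tolerance be given in binary. We prove that an approximate stationary point of smoothed LRR can be found in polynomial time if $p,q\ge1$ or if one exponent equals 2. In every other case the task is CLS-complete, although the unsmoothed model then has a local minimizer in closed form. For $q<1$ and $p<2$ we prove more. For every fixed smoothing parameter, it is CLS-hard to approximate any stationary point within relative error $n^{-c}$, where $n$ is the number of data points and $c$ is a constant.

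## I. Introduction

Low rank and sparse penalties are often combined in computer vision and machine learning. A standard example is Low-Rank Representation (LRR) [2], which expresses the columns of a data matrix $X\in\mathbb R^{d\times n}$ in terms of each other:

$$\min_{Z\in\mathbb R^{n\times n}}\ \|Z\|_{S_p}^p+\lambda\|XZ-X\|_{2,q}^q. \tag{1}$$

Here $\|Z\|_{S_p}^p=\sum_i\sigma_i(Z)^p$ and $\|E\|_{2,q}^q=\sum_j\|E_j\|^q$, where $E_j$ is the $j$-th column of $E$. Exponents below one promote low rank and sparsity more strongly than the convex choice $p=q=1$. Lu, Lin and Yan [1] replace (1) by the smoothed objective

$$\mathcal J(Z)=\operatorname{Tr}(Z^TZ+\mu^2I)^{p/2}+\lambda\sum_{j=1}^n(\|E_j\|^2+\mu^2)^{q/2},\qquad E=XZ-X. \tag{2}$$

They minimize it by Iteratively Reweighted Least Squares (IRLS), with one weight matrix for each term. For fixed $\mu>0$ and all $0<p,q<2$, they prove that every limit point is stationary. They leave the rate open, and report apparently linear convergence in experiments with $p=q=1$.

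In this work we ask how far that theorem can be made quantitative. We show that when a term is nonconvex and both terms need a weight matrix, there is an obstruction that applies to every algorithm.

### A. Related Works

Linear rates for IRLS are usually proved under recovery assumptions. Daubechies et al. [3] obtain a local rate for sparse vectors under a null space property. Kümmerle, Masak and Stöger [4] recently obtained global rates for nuclear norm minimization under its matrix analogue, together with a counterexample on the local rate of one-sided weights. Kümmerle and Maly [5] prove fast local convergence for matrices that are both low rank and row sparse. These works concern particular iterations and do not limit other algorithms for (2).

For $\ell_p$ minimization with $p<1$, Ge, Jiang and Ye [6] show that a global minimizer is NP-hard to find, while a local minimizer is easy. Chen et al. [7] extend the NP-hardness to unconstrained and smoothed models. Such results say nothing about the cost of a stationary point.

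The relevant class is CLS, or continuous local search [8], which equals PPAD $\cap$ PLS [9]. Its complete problems are believed to have no polynomial time algorithm, an assumption we write as CLS $\ne$ FP. Finding a Karush-Kuhn-Tucker (KKT) point over a box is CLS-complete for polynomials of degree five [10]. The work closest to ours, by Fearnley, Goldberg, Hollender and Savani [11], proves the same for quadratics. Without constraints, hardness is known for smooth functions given by Turing machines [12] and for general polynomials of low degree [13].

In [9]–[13] the reduction chooses the objective freely within a large class. In (2) there are no constraints, the penalties are prescribed, and one matrix is both the dictionary and the target. We know of no earlier lower bound for stationary points of this model.

### B. Contributions

Our results concern fixed rational exponents and inputs written in binary.

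- We classify all $(p,q)\in(0,2]^2$. Finding an approximate stationary point of (2) is CLS-complete if $\min(p,q)<1$ and $\max(p,q)<2$. Otherwise it takes polynomial time.
- For $q<1$, $p<2$ and any fixed rational $\mu>0$, we show that a relative error $n^{-c}$ in the position of a stationary point is already CLS-hard to achieve.
- Assuming CLS $\neq$ FP, we deduce that no efficient iteration converges linearly with a polynomial halving time in the hard cases. For $q<1$ and $p<2$, even a rate $t^{-a}$ with a polynomial constant is impossible.

## II. Smoothed Low Rank Representation as a Search Problem

We call $Z$ an *$\epsilon$-stationary point* of a function $f$ if

$$(1+\|Z\|_F)\,\|\nabla f(Z)\|_F\le\epsilon .$$

The first factor is needed because, for $p,q<1$, the gradient of $\mathcal J$ is small at every large multiple of the identity. For a method with bounded iterates, such as IRLS, it only rescales $\epsilon$.

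**SLRR$(p,q)$.** Given a rational matrix $X$ and rationals $\lambda,\mu,\epsilon>0$, find a rational $\epsilon$-stationary point of $\mathcal J$.

We write $L$ for the bit length of an input. By membership in CLS we mean polynomial time reducibility to a problem in that class.

It is convenient to rescale (2). For $\alpha,\beta>0$ let

$$F(Z)=\frac1{p\alpha}\operatorname{Tr}(I+\alpha Z^TZ)^{p/2}+\frac1{q\beta}\sum_j(1+\beta\|E_j\|^2)^{q/2}.$$

Then $p\alpha\mu^pF$ is the function (2) with

$$\text{data }\sqrt{\beta/\alpha}\,X,\qquad \mu=\alpha^{-1/2},\qquad \lambda=\frac{p\alpha}{q\beta}\mu^{p-q}, \tag{3}$$

and every instance of (2) arises in this way. Put $G=X^TX$ and $\kappa=1-p/2$. The gradient is

$$\nabla F(Z)=ZM+G(Z-I)N. \tag{4}$$

Up to scaling, $M$ and $N$ are the two weight matrices of [1]:

$$M=(I+\alpha Z^TZ)^{-\kappa},\qquad N=\operatorname{diag}(1/\nu_j),\qquad \nu_j=(1+\beta\|E_j\|^2)^{1-q/2}.$$

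The map $Z\mapsto ZM$ applies $\varphi_\alpha(s)=s(1+\alpha s^2)^{-\kappa}$ to the singular values.

**Lemma 1.** *Let $0<p,q\le2$. Then $\nabla F$ is $\Lambda$-Lipschitz in the Frobenius norm, where $\Lambda=1+\|X\|_2^2$. If $\langle\nabla F(Z),Z\rangle\le1$, then*
$$\|Z\|_2\le\varrho:=\big[(1+\alpha)(1+\|X\|_F^2)\big]^{1/p}.$$

Our constructions produce real triples $(X,\alpha,\beta)$ with $\|X\|_F,\alpha^{\pm1},\beta^{\pm1}\le2^{\mathrm{poly}(L)}$, computable in time polynomial in $L$ and the number of bits required. To obtain a rational input, we round (3), keeping $\mu$ if it is rational.

This rounding is harmless. By Lemma 1, approximate stationary points of the rounded instance lie in a ball of radius $2^{\mathrm{poly}(L)}$. On that ball, $\nabla F$ is $2^{\mathrm{poly}(L)}$-Lipschitz in $(X,\alpha,\beta)$. So for any $\epsilon'\ge2^{-\mathrm{poly}(L)}$, polynomially many bits in the rounding and in $\epsilon$ make every $\epsilon$-stationary point of the rounded $\mathcal J$ an $\epsilon'$-stationary point of the exact $F$. We therefore work with $F$.

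For comparison, local solutions of the unsmoothed nonconvex model are trivial to find. The following observation is in the spirit of [6].

**Theorem 1.** *If $p<1$, then $Z=0$ is a local minimizer of (1). If $q<1\le p$, then $Z=X^\dagger X$ is a local minimizer of (1).*

All our reductions start from the following problem.

**QP-KKT.** Given a rational quadratic polynomial $Q$ in $d$ variables and a rational $\epsilon_0>0$, in binary, find $y\in[-1,1]^d$ such that, for every $i$,
$$y_i>-1\ \Rightarrow\ \partial_iQ(y)\le\epsilon_0,\qquad y_i<1\ \Rightarrow\ \partial_iQ(y)\ge-\epsilon_0 .$$

QP-KKT is CLS-complete [11]. We have only moved the box from $[0,1]^d$ by an affine map.

## III. Construction of Hard Instances

In this section we first remove the box from QP-KKT. We then encode the resulting problem in a data matrix, once for $q<1$ and once for $p<1$. All proofs are in the Appendix.

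### A. An Unconstrained Quartic Problem

**Lemma 2.** *From a QP-KKT instance of length $L$ one can compute, in polynomial time, a rational $\eta\in(0,1)$, an integer $R\le\mathrm{poly}(L)$ and a rational polynomial*
$$P(x)=\sum_{j=1}^m\pi_j(x_j)+\sum_{i<j}A_{ij}x_ix_j,\qquad A_{ij}=A_{ji},$$
*where each $\pi_j$ has degree four and positive leading coefficient, such that:*

1. *$\langle x,\nabla P(x)\rangle\ge\|x\|^2-R^2$ for all $x\in\mathbb R^m$.*
2. *If $\|\nabla P(x)\|\le\eta$, then a solution of the QP-KKT instance can be computed in polynomial time from any rational $\tilde x$ with $\|\tilde x-x\|_\infty\le1/100$.*

The proof attaches a chain of complex squarings to each variable. The modulus along the chain enforces the box, and the argument displays the digits of the variable. Simulating gates by squared penalties follows [10], [11]. The digits are read as in Kitaev's phase estimation [14].

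### B. A Nonconvex Error Term

If the Schatten term is quadratic, the columns of $Z$ decouple and each weight $\nu_j$ solves a scalar equation. When $q<1$, the spectrum of $G$ can be chosen so that this equation has a unique root, of multiplicity $2k+1$. The choice comes from classical Gauss-Radau quadrature (see [15]).

**Lemma 3.** *Fix a rational $\gamma\in(1,2)$. There is a constant $C$ with the following property. For each $k\ge2$ there are nodes $0<t_k<\dots<t_1<t_0=1$ and positive weights $w_0,\dots,w_k$ of sum 1, computable in time polynomial in $k$ and the precision. All nodes, weights and gaps between nodes are at least $k^{-C}$. For $v>-1$,*
$$W(v):=(1+v)^{\gamma-2}-\sum_{l=0}^k\frac{w_l}{(1+vt_l)^2}=\frac{h\,v^{2k+1}}{(1+\vartheta v)^{2k+3}}, \tag{5}$$
*where $\vartheta=\vartheta(v)\in[0,1]$, and $h\in[k^{-Ck},2k+2]$ does not depend on $v$.*

Each column can thus move an inverse polynomial relative distance at exponentially small cost. The quartic part of the Schatten term couples the columns, and we make this coupling reproduce $P$.

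**Construction 1** ($q<1$, $p<2$, $\mu$ prescribed). Let $\gamma=2/(2-q)$ and $b=\lceil12/(1-q)\rceil$. Let $c_0$ be a sufficiently large integer depending only on $p,q,\mu$.

1. Take $(P,\eta,R)$ from Lemma 2. Let $k$ be the maximum of $6b$, $m$, $R$ and the bit length of $(P,\eta)$. Set
$$\tau=k^{-c_0k},\qquad\sigma=k^{-bc_0},\qquad\alpha=\mu^{-2},\qquad\beta=\tau^{-b}.$$
2. Take $t_l,w_l$ from Lemma 3. Set $\nu_*=w_0^{-1/\gamma}$ and $\theta=2\kappa\alpha w_0\nu_*/\beta$. For $1\le l\le k$ set
$$g_l=\nu_*\frac{1-t_l}{t_l},\qquad a_l=\frac{w_l}{w_0g_lt_l^2},\qquad\text{and let}\quad s(v)=\sum_{l=1}^k\frac{a_l(1-t_l)^2}{(1+vt_l)^2}.$$
3. Define symmetric $m\times m$ matrices $C_1,\dots,C_k$. For $i\ne j$, their entries solve
$$\sum_{l=1}^k(C_l)_{ij}(1-t_l)^2t_l^r=\begin{cases}\tau,&r=0,\\-\tau^2\sigma^2A_{ij},&r=2,\\0,&\text{all other }r\in\{0,\dots,k-1\}.\end{cases} \tag{6}$$
4. Set $(C_l)_{jj}=a_l(1-\theta d_{jl}/w_l)$. The numbers $d_{jl}$ are chosen so that $D_j(v)=\sum_{l=1}^kd_{jl}(1+vt_l)^{-2}$ has the same first $k$ Taylor coefficients at 0 as
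$$T_j(v)=\tfrac12s(v)s'(v)+\tau^3\sigma^3\pi_j'(v/\sigma)-2\tau^3\sigma^2v\sum_{i\ne j}A_{ij}.$$
5. Stack the matrices $\beta^{-1/2}C_l^{1/2}$ into $Y\in\mathbb R^{km\times m}$. Output $\alpha$, $\beta$ and
$$X=\operatorname{diag}(\sqrt{g_1}I_m,\dots,\sqrt{g_k}I_m)\,\big[\,Y,\ (I-YY^T)^{1/2}\big].$$

### C. A Nonconvex Schatten Term

When $p<1$, we instead make the error term almost quadratic. The coupling then acts on a symmetric matrix, so we need a matrix form of Lemma 2. For $U=[u_1,\dots,u_n]$ define
$$\mathcal K(H)=\sum_j(u_j^THu_j)\,u_ju_j^T.$$

**Lemma 4.** *From a QP-KKT instance of length $L$ one can compute, in polynomial time, a matrix $U$ with $UU^T=I$, a number $a$, a symmetric matrix $B$ and $\eta'>0$, with $|a|,\|B\|_F,1/\eta'\le2^{\mathrm{poly}(L)}$, such that the following holds. A solution of the instance can be computed in polynomial time from polynomially many bits of any symmetric $H$ with*
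$$\|H^3+aH-\mathcal K(H)-B\|_F\le\eta'. \tag{7}$$

The map $\mathcal K$ couples diagonal entries only with nonnegative coefficients. We obtain both signs from Gremban's double cover of a signed matrix [16], and use the cube $H^3$ to tie the two copies together.

The cube in (7) comes from an inflection point of $\varphi_\alpha$. Let
$$z=\frac{2(1-p)}{3(2-p)},\qquad\alpha_*=\frac3{(1-p)z^2},\qquad g=2(1+\alpha_*z^2)^{p/2-2},\qquad\chi(s)=\varphi_{\alpha_*}(s)+gs .$$
Differentiation gives
$$\begin{aligned}\varphi_\alpha'(s)&=(1+\alpha s^2)^{p/2-2}\big(1-(1-p)\alpha s^2\big),\\ \varphi_\alpha''(s)&=(2-p)\alpha s\,(1+\alpha s^2)^{p/2-3}\big((1-p)\alpha s^2-3\big).\end{aligned} \tag{8}$$
So $\chi'$ attains its minimum on $[0,\infty)$ only at $z$, where $\chi=g$, $\chi'=\chi''=0$ and $\chi'''>0$. In particular $\chi$ is strictly increasing on $[0,\infty)$, and for some constant $c_2>0$,
$$\chi\big(z+(1-z)x\big)=g+g(1-z)c_2x^3+O(x^4)\qquad(x\to0). \tag{9}$$
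Put $\psi(s)=\kappa s^2/(1+\alpha_*s^2)$, $c_1=(1-z)\psi'(z)>0$ and $r=\sqrt{2/c_2}$.

**Construction 2** ($p<1$, $q<2$). Take $(U,a,B)$ from Lemma 4 and a sufficiently small $\tau=2^{-\mathrm{poly}(L)}$. Set $a_1=-2a/c_1$ and
$$\Omega=\mathcal K(I)-a_1\psi(z)I+2r\tau B,\qquad\Gamma=g(I+\tau^2\Omega).$$
Output
$$X=\Gamma^{1/2}U,\qquad\alpha=\alpha_*+\tau^2a_1,\qquad\beta=\frac{\tau^2}{(1-q/2)\,g\,(1-z)^2}.$$

## IV. Complexity Analysis

The analysis must cover every approximate stationary point of these instances, including saddle points. We show that each of them encodes a solution of QP-KKT. This leads to the main results.

**Theorem 2.** *Fix rational $p,q\in(0,2]$.*

1. *If $\min(p,q)\ge1$ or $\max(p,q)=2$, then SLRR$(p,q)$ can be solved in polynomial time.*
2. *Otherwise SLRR$(p,q)$ is CLS-complete.*

**Theorem 3.** *Fix rationals $0<q<1$, $0<p<2$ and $\mu>0$. There is a constant $c$ for which the following problem is CLS-hard. Given rational $X,\lambda,\epsilon$, find a matrix $\tilde Z$ such that*
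$$\|\tilde Z-Z\|_F\le n^{-c}\|Z\|_F$$
*for some $\epsilon$-stationary point $Z$ of $\mathcal J$. In particular, it is CLS-hard to approximate any exact stationary point to this relative error.*

Let $\mathcal S$ be the set of stationary points of $\mathcal J$. Call a deterministic iteration *efficient* if its iterate $Z_t$ can be computed to $\ell$ bits in time polynomial in $L$, $t$ and $\ell$.

IRLS with fixed $\mu$ is efficient. By its descent property [1], its iterates lie in a ball of radius $2^{\mathrm{poly}(L)}$. On such a ball, a step solves a positive definite linear system with eigenvalues between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, and is $2^{\mathrm{poly}(L)}$-Lipschitz. Hence $\ell+t\cdot\mathrm{poly}(L)$ working bits suffice.

**Corollary 1.** *Assume CLS $\ne$ FP, and fix rational $p,q\in(0,2)$.*

1. *If $\min(p,q)<1$, no efficient iteration satisfies, on all instances,*
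$$\operatorname{dist}(Z_t,\mathcal S)\le2^{\mathrm{poly}(L)}\big(1-1/\mathrm{poly}(L)\big)^t.$$
2. *If $q<1$, then for any fixed rational $\mu>0$ and any $a>0$, no efficient iteration satisfies, on all instances,*
$$\operatorname{dist}(Z_t,\mathcal S)\le\mathrm{poly}(L)\,t^{-a}\operatorname{dist}(0,\mathcal S).$$

Indeed, by Lemma 1, polynomially many steps would solve the problem of Theorem 2 or Theorem 3, respectively. Polynomially many bits suffice in the second case because $\operatorname{dist}(0,\mathcal S)\ge\|\nabla F(0)\|_F/\Lambda\ge2^{-\mathrm{poly}(L)}$ when $X\ne0$.

Theorems 1 and 2 show that the hardness depends on both features of the model in [1]. Without smoothing, a local minimizer can be written down. With only one weight matrix, that is, with $p=2$ or $q=2$, a stationary point can be found in polynomial time even if the other term is nonconvex. Ill-conditioned data are not needed when $p<1$, since the matrix $X$ of Construction 2 has condition number close to 1.

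These are worst-case statements, and they do not conflict with the convex experiments of [1]. In the hard instances one of the two terms is nearly quadratic at the stationary points, and $\lambda$ and the scale of the data are exponentially large or small. In Construction 2, the reduction also chooses $\mu$, near a constant that depends on $p$.

## V. Conclusions and Future Work

We have classified the complexity of finding a stationary point of smoothed LRR for all rational exponents in $(0,2]$. Unless CLS $=$ FP, the convergence theorem of [1] cannot be strengthened to a polynomial time guarantee anywhere in its nonconvex range, whichever algorithm is used. We do not know whether Theorem 3 extends to $p<1\le q<2$, where we prove hardness only at high accuracy. It would also be interesting to classify smoothed robust PCA, whose error term is entrywise.

## Appendix

Symbols introduced inside a proof are local to it. Unless stated otherwise, $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}(L)}$ that do not depend on the small or large parameter being chosen. A sufficiently small parameter is $2^{-\mathrm{poly}(L)}$ for a sufficiently large polynomial, and a sufficiently large one is its inverse.

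### A. Proof of Lemma 1

Formula (8) holds for all $p\in(0,2]$ and gives $|\varphi_\alpha'|\le1$. A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in the Frobenius norm. Applying $\varphi_\alpha$ to $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$ shows that $Z\mapsto ZM$ is 1-Lipschitz. The same argument applies to $E_j\mapsto E_j/\nu_j$. Since $\nabla F=ZM+X^TEN$, the first claim follows.

Next, $\langle E_j,XZ_j\rangle\ge-\|X_j\|^2/4$ and $\nu_j\ge1$. So the hypothesis implies $s\varphi_\alpha(s)\le1+\|X\|_F^2$ for $s=\|Z\|_2$. If $s\ge1$, then $s\varphi_\alpha(s)\ge s^p/(1+\alpha)$, which gives the second claim. ∎

### B. Proof of Theorem 1

Let $p<1$. The error terms with $X_j\ne0$ are smooth near $Z=0$, and the others are minimal there. So near 0 the objective changes by at least $\|Z\|_2^p-C\|Z\|_2\ge0$.

Let $q<1\le p$ and $\Pi=X^\dagger X$. Put $\delta=\|\Pi Z-\Pi\|_F$. Near $\Pi$ we have
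$$\|Z\|_{S_p}^p\ge\|\Pi Z\|_{S_p}^p\ge\|\Pi\|_{S_p}^p-C\delta.$$
Since $X$ is injective on the range of $\Pi$, the error term is at least $c\delta^q$ for some $c>0$. It vanishes at $\Pi$, and $c\delta^q\ge C\delta$ for small $\delta$. ∎

### C. Proof of Lemma 2

*Step 1: the chains.* Let $K\ge1$ be an integer bounding the sum of the absolute coefficients of each $\partial_iQ$. Set $\delta=\min(\epsilon_0,1)/(100K)$ and
$$a=\frac{4-\delta^2}{4+\delta^2},\qquad b=\frac{4\delta}{4+\delta^2}.$$
Then $a^2+b^2=1$ and $\delta/2\le b\le\delta$. For each $i$, introduce a real variable $t_i$ and complex variables $\zeta_{i,1},\dots,\zeta_{i,k}$. Let $u$ be the vector of all their real coordinates. Put
$$y_i=t_i/b,\qquad\zeta_{i,0}=a+\mathrm it_i,\qquad\zeta_{i,k+1}=0,\qquad r_{i,l}=\zeta_{i,l}^2-\zeta_{i,l+1},$$
$$P_0(u)=\tau Q(y)+\sum_i\sum_{l=0}^k|r_{i,l}|^2.$$

The hidden factors below are at most $2^{\mathrm{poly}(L,k)}$. We take $\tau=2^{-\Phi(L,k)}$ for a sufficiently large polynomial $\Phi$, and let $k$ be least with $2^{k-1}b^2\delta\ge2\Phi(L,k)$. Then $k\le\mathrm{poly}(L)$ and
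$$\exp(-2^{k-1}b^2\delta)\le\tau^2. \tag{10}$$

Suppose $\|\nabla P_0(u)\|\le\tau^4$. The quartic part of $P_0$ is at least $\sum_ju_j^4$, and its nonconstant coefficients are bounded by an absolute constant. Evaluating $\langle u,\nabla P_0\rangle$ therefore gives $\|u\|\le\mathrm{poly}(L,k)$.

Fix $i$ and drop it from $\zeta$ and $r$. The derivatives in $\zeta_l$ give
$$r_{l-1}=2\bar\zeta_lr_l+O(\tau^4),\qquad1\le l\le k. \tag{11}$$
Since $\bar\zeta_l^{\,2}r_l=|r_l|^2+\bar\zeta_{l+1}r_l$, backward induction yields
$$\bar\zeta_l^{\,2}r_l=c_l+O(\tau^4),\qquad c_l:=\sum_{j=l}^k2^{j-l}|r_j|^2\ge0. \tag{12}$$
The derivative in $t_i$ is $(\tau/b)\,\partial_iQ(y)+4\operatorname{Im}(\bar\zeta_0r_0)$. Hence
$$\partial_iQ(y)+\frac{4b^2c_0}{\tau|\zeta_0|^2}\,y_i=O(\tau^3). \tag{13}$$

Suppose first that $|y_i|\le1-\delta$, so that $|\zeta_0|^2\le1-b^2\delta$. By (11) and (12), $\operatorname{Re}(\bar\zeta_lr_{l-1})\ge-O(\tau^4)$. This implies $|\zeta_l|\le|\zeta_{l-1}|^2+O(\tau^2)$. Iterating and using (10) gives $\zeta_k=O(\tau^2)$. Then $r_k=O(\tau^4)$, and (11) gives $r_l=O(\tau^4)$ for all $l$. By (13),
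$$|y_i|\le1-\delta\quad\Longrightarrow\quad\partial_iQ(y)=O(\tau^3). \tag{14}$$

If instead $|y_i|>1-\delta$, then (13) gives $c_0=O(\tau)$. So in both cases all $r_l$ are $O(\sqrt\tau)$. Using the bound on $\|u\|$, induction gives
$$\zeta_l=\zeta_0^{2^l}+O(\sqrt\tau),\qquad l\le k+1. \tag{15}$$
The case $l=k+1$ shows that $|\zeta_0|<1$, that is, $|y_i|<1$.

*Step 2: decoding.* Let $\phi=\arg\zeta_0$, so that $|\phi|<0.02$. Let $l^*$ be the largest integer with $2^{l^*}b^2\le1$. Then $l^*\le k$, and for $1\le l\le l^*$,
$$|\zeta_0|^{2^l}\ge(1-b^2)^{2^{l-1}}\ge1/2.$$
By (15), knowing $u$ within $1/100$ in each coordinate determines $2^l\phi$ modulo $2\pi$ within $0.1$. An estimate of the real number $2^{l-1}\phi$ within $0.1$ selects the correct multiple of $2\pi$.

Starting from the estimate 0 for $\phi$, we thus obtain $\phi$ within $0.1\cdot2^{-l^*}\le b^2/5$. As $y_i=(a/b)\tan\phi$, we obtain a rational $\tilde y_i$ with $|\tilde y_i-y_i|\le\delta$.

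Let $\hat y_i=\operatorname{sign}\tilde y_i$ if $|\tilde y_i|>1-2\delta$, and $\hat y_i=\tilde y_i$ otherwise. Then $\|\hat y-y\|_\infty\le3\delta$, so each $\partial_iQ$ changes by at most $3K\delta\le\epsilon_0/2$. If $|\hat y_i|<1$, then (14) applies. If $\hat y_i=\pm1$, then (13) gives $\pm\partial_iQ(y)\le O(\tau^3)$. Thus $\hat y$ solves QP-KKT.

*Step 3: separating the variables.* We use the identities
$$(x^2+y^2)^2=\tfrac23(x^4+y^4)+\tfrac16(x+y)^4+\tfrac16(x-y)^4,$$
$$24xyz=\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'(x+\varepsilon y+\varepsilon'z)^3.$$
They give
$$P_0(u)=\sum_j\rho_ju_j^4+Q_2(u)+\sum_e\psi_e(\ell_e(u)).$$
Here $\rho_j\ge2/3$, $Q_2$ is quadratic, each $\ell_e$ is a linear form, and each $\psi_e(s)$ is $s^4/6$ or a multiple of $s^3$. There are polynomially many terms, and the nonconstant ones have bounded coefficients. With $\eta=\tau^5$ and $x=(u,s)$, define
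$$P(x)=\sum_j\rho_ju_j^4+Q_2(u)+\sum_e\Big[\psi_e(s_e)+\eta s_e^4+\eta^{-2}\big(s_e-\ell_e(u)\big)^2\Big].$$
This has the required form.

For an absolute constant $C$, each bracket contributes at least
$$-C|s_e|^3+4\eta s_e^4+2\eta^{-2}(s_e-\ell_e)^2$$
to $\langle x,\nabla P\rangle$. If $|s_e|\le2|\ell_e|$, this is at least $s_e^2-4\ell_e^2-8C|\ell_e|^3$. Otherwise $(s_e-\ell_e)^2\ge s_e^2/4$, and the contribution is at least $s_e^2$, because
$$4\eta s_e^4+\tfrac14\eta^{-2}s_e^2\ge2\eta^{-1/2}|s_e|^3.$$
Consequently
$$\langle x,\nabla P\rangle\ge\tfrac83\sum_ju_j^4+\|s\|^2-\mathrm{poly}(L)(1+\|u\|^3)\ge\|x\|^2-R^2$$
for some $R\le\mathrm{poly}(L)$. This is the first claim.

If $\|\nabla P(x)\|\le\eta$, then $\|x\|\le R+1$. The derivative in $s_e$ gives $2\eta^{-2}(\ell_e-s_e)=\psi_e'(s_e)+O(\eta)$, and so $s_e=\ell_e+O(\eta^2)$. Substituting into the derivative in $u$ gives $\|\nabla P_0(u)\|=O(\eta)\le\tau^4$. Steps 1 and 2 now prove the second claim. ∎

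### D. Proof of Lemma 3

Let $\rho$ be the probability measure on $[0,1]$ with density proportional to $t^{1-\gamma}(1-t)^{\gamma-1}$. Euler's integral for the hypergeometric function gives
$$\int(1+vt)^{-2}\,d\rho(t)=(1+v)^{\gamma-2}.$$
Let $\omega$ be the monic orthogonal polynomial of degree $k$ for $(1-t)\,d\rho$. Its zeros $t_1,\dots,t_k$ are simple and lie in $(0,1)$. The interpolatory rule with these nodes and $t_0=1$ is exact in degree $2k$, as division by $(1-t)\omega$ shows. Let $w_l$ be its weights.

Interpolate $f(t)=(1+vt)^{-2}$ doubly at $t_1,\dots,t_k$ and simply at 1. The remainder at $t$ is
$$\frac{f^{(2k+1)}(\xi_t)}{(2k+1)!}(t-1)\omega(t)^2=\frac{(2k+2)\,v^{2k+1}}{(1+v\xi_t)^{2k+3}}(1-t)\omega(t)^2,\qquad\xi_t\in[0,1].$$
Integration gives (5) with $h=(2k+2)\int(1-t)\omega^2d\rho\le2k+2$.

We turn to the lower bounds, allowing $C$ to grow from line to line. Let $f\ge0$ be a polynomial of degree at most $2k$ on $[0,1]$. Markov's inequality gives $|f'|\le8k^2\max f$, so $f\ge\frac12\max f$ on an interval of length $1/(16k^2)$. Hence
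$$\int f\,d\rho\ge\int f(t)\,t(1-t)\,d\rho\ge k^{-C}\max f. \tag{16}$$
Since $\omega$ is monic, $\max|\omega|\ge4^{-k}$, which bounds $h$ from below.

Let $\ell_l$ be the Lagrange basis on all $k+1$ nodes. Then
$$1\ge w_l=\int\ell_l^2\,d\rho\ge k^{-C}\max\ell_l^2.$$
So $w_l\ge k^{-C}$, and Markov's inequality gives $\max|\ell_l'|\le k^C$. The nodes are therefore $k^{-C}$-separated. Applying (16) to the squares of the Lagrange basis on $t_1,\dots,t_k$ gives $w_lt_l(1-t_l)\ge k^{-C}$ for $l\geq1$, and so $t_l\ge k^{-C}$.

Finally, the moments of $\rho$ are rationals of polynomial length. So the nodes and weights can be computed by linear algebra and polynomial root finding. ∎

### E. Proof of Lemma 4

Shift and scale each variable in Lemma 2. It then suffices to solve a system
$$x_j^3-(Ax)_j-b_j=0,\qquad1\le j\le m, \tag{17}$$
with sufficiently small residual. Here $A$ is a new symmetric matrix, possibly with nonzero diagonal, and $A,b=O(1)$.

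Let $A^-_{ij}=\max(-A_{ij},0)$ for $i\ne j$, let $A^-_{ii}=0$, and let $A^+=A+A^-$. Put
$$\hat A=\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix},\qquad\hat b=\begin{pmatrix}b\\-b\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
The off-diagonal entries of $\hat A$ are nonnegative. Choose $h$ sufficiently large, and then $T$ sufficiently large.

For each pair $k<l$, take the two vectors $\sqrt{\omega_{kl}}(e_k\pm e_l)$, where $\omega_{kl}=(\hat A_{kl}/2)^{1/2}$. For each $k$, take also $\sqrt{\theta_k}\,e_k$ and $\sqrt{\theta_k'}\,e_k$, where
$$\theta_k+\theta_k'=T-2\sum_{l\ne k}\omega_{kl},\qquad\theta_k^2+\theta_k'^2=\tfrac34T^2+\hat A_{kk}-\sum_{l\ne k}\hat A_{kl}.$$
Positive solutions exist for large $T$, because $\frac12<\frac34<1$. These vectors satisfy $\sum_ju_ju_j^T=TI$ and
$$\mathcal K(H)=\tfrac34T^2D+\mathcal K_0(H),$$
where $D$ is the diagonal part of $H$ and
$$\mathcal K_0(H)_{kk}=\sum_l\hat A_{kl}H_{ll},\qquad\mathcal K_0(H)_{kl}=2\hat A_{kl}H_{kl}\quad(k\ne l).$$

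Set $a=\frac34T^2-h^2$ and $B=ah\Sigma+\operatorname{diag}\hat b$. Write $H=D+h\Sigma+\Delta$, so that $\Delta$ has zero diagonal. The residual in (7) equals
$$H^3+a\Delta-h^2D-\mathcal K_0(H)-\operatorname{diag}\hat b. \tag{18}$$
Suppose its norm is at most $1/a$. Taking the inner product with $H-h\Sigma$ gives
$$\operatorname{Tr}H^4+a\|\Delta\|_F^2\le O(h^2)(1+\|H\|_F^3).$$
So $H=O(h^2)$, and then (18) gives $\Delta=O(h^6/a)$.

Write $D=\operatorname{diag}(x,y)$. The $j$-th diagonal entry of $(D+h\Sigma)^3$ is $x_j^3+h^2(2x_j+y_j)$, and similarly for the entry $m+j$. For large $T$, the diagonal of (18) therefore gives
$$\begin{aligned}x_j^3+h^2(x_j+y_j)-(A^+x+A^-y)_j-b_j&=O(h^{-2}),\\ y_j^3+h^2(x_j+y_j)-(A^-x+A^+y)_j+b_j&=O(h^{-2}).\end{aligned}$$
Multiply by $x_j$ and $y_j$, respectively, and sum. The term $h^2\|x+y\|^2$ is nonnegative, so $x,y=O(1)$ independently of $h$. Either equation then gives $x+y=O(h^{-2})$. Half the difference of the two equations is (17), with residual $O(h^{-2})$.

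Finally, replace $(u_j,H,a,B)$ by $(u_j/\sqrt T,\,H/T,\,a/T^2,\,B/T^3)$. This makes $UU^T=I$ and divides the residual and its tolerance by $T^3$. ∎

### F. Proof of Theorem 2

Both $F$ and $\nabla F$ can be evaluated to polynomially many bits in polynomial time.

*The polynomial cases.* Suppose $p,q\ge1$. Then $F$ is convex and coercive, and Lemma 1 bounds its minimizers. The ellipsoid method [17] finds a point of norm $2^{\mathrm{poly}(L)}$ with $F-\min F\le\epsilon'$, in time polynomial in $L$ and $\log(1/\epsilon')$. At this point $\|\nabla F\|_F^2\le2\Lambda\epsilon'$.

Suppose $p=2$, so that $M=I$. For $\nu\ge1$, put $Z_j=G(G+\nu I)^{-1}e_j$. The $j$-th column of (4) is then $(1-\nu/\nu_j)Z_j$, and $\|E_j\|\le\|X_j\|$. The function $\nu-\nu_j$ is $2^{\mathrm{poly}(L)}$-Lipschitz in $\nu$. It is nonpositive at 1 and nonnegative at $1+\beta\|X_j\|^2$. So bisection solves each column.

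Suppose $q=2$, so that $N=I$. Write $G=\sum_lg_lv_lv_l^T$ with orthonormal $v_l$. Find $s_l\in[0,1]$ with $\varphi_\alpha(s_l)=g_l(1-s_l)$ by bisection. Then $Z=\sum_ls_lv_lv_l^T$ is stationary. Approximate roots and an approximate decomposition of $G$ suffice.

*Membership in CLS.* Consider the box $[-\varrho',\varrho']^{n\times n}$, where $\varrho'>\varrho$ is an integer of polynomial length. Let $\mathcal T(Z)$ be the projection of $Z-\nabla F(Z)/\Lambda$ onto it. We seek $Z$ with $\|\mathcal T(Z)-Z\|_F\le\epsilon'$.

Evaluating $\mathcal T$ approximately on a fine grid and interpolating over the standard triangulation gives a Lipschitz self-map of the box that is computable exactly in polynomial time. Finding an approximate fixed point of such a map is in PPAD [18]. Also,
$$F(\mathcal T(Z))\le F(Z)-\tfrac\Lambda2\|\mathcal T(Z)-Z\|_F^2.$$
So the task is in PLS, with rounded $\mathcal T$ as the neighbor map and rounded $F$ as the potential on a fine grid. By [9] it is in CLS.

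Given such a $Z$, put $Z'=\mathcal T(Z)$ and $\Xi=\Lambda(Z-Z')-\nabla F(Z)$. The matrix $\Xi$ is an outer normal to the box at $Z'$, so $\langle\Xi,Z'\rangle\ge0$. Moreover $\|\nabla F(Z')+\Xi\|_F\le2\Lambda\epsilon'$. For small $\epsilon'$ this gives $\langle\nabla F(Z'),Z'\rangle\le1$, so $Z'$ is interior by Lemma 1. Thus $\Xi=0$ and $\|\nabla F(Z)\|_F\le\Lambda\epsilon'$, which solves SLRR$(p,q)$.

*Hardness.* The case $q<1$ follows from Theorem 3, proved below. For $p<1$, use Construction 2 and let $Z$ be a $\tau^4$-stationary point of $F$. Lemma 1 gives $Z=O(1)$. Multiplying (4) on the left by $I-U^TU$ gives $Z=U^TUZ+O(\tau^4)$.

Take a polar decomposition $UZ=SV$ with $S\succeq0$ and $VV^T=I$. Then $E=\Gamma^{1/2}(SV-U)$ and $N=I+O(\tau^2)$. Multiplying (4) by $U$ gives
$$\varphi_\alpha(S)V=\Gamma(U-SV)N+O(\tau^4).$$
Equivalently, $\chi(S)V=gU+\Delta$, where
$$\Delta=(\varphi_{\alpha_*}-\varphi_\alpha)(S)V+g\tau^2\Omega(U-SV)+g(U-SV)(N-I)+O(\tau^4)=O(\tau^2). \tag{19}$$

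Since $\chi(S)\succeq0$, it is the square root of $(gU+\Delta)(gU+\Delta)^T$. Writing $\operatorname{sym}$ for the symmetric part, we obtain
$$\chi(S)=gI+\operatorname{sym}(\Delta U^T)+O(\tau^4),\qquad V=U+O(\tau^2). \tag{20}$$
Write $S=zI+(1-z)\tilde H$. By (9), (20) and the strict monotonicity of $\chi$, we have $\tilde H=O(\tau^{2/3})$.

We now expand the terms of (19). By (20) and the choice of $\beta$,
$$U-SV=(1-z)(I-\tilde H)U+O(\tau^2),\qquad U(N-I)U^T=-\tau^2\mathcal K\big((I-\tilde H)^2\big)+O(\tau^4).$$
At $\alpha_*$ we have $\partial_\alpha\varphi_\alpha=-\psi\varphi_{\alpha_*}$, and (20) gives $\varphi_{\alpha_*}(S)=g(I-S)+O(\tau^2)$. So
$$(\varphi_{\alpha_*}-\varphi_\alpha)(S)=\tau^2a_1g(1-z)\,\psi(S)(I-\tilde H)+O(\tau^4).$$
Together these yield
$$\frac{\operatorname{sym}(\Delta U^T)}{g(1-z)\tau^2}=\operatorname{sym}\Big(\big[\Omega+a_1\psi(S)-\mathcal K((I-\tilde H)^2)\big](I-\tilde H)\Big)+O(\tau^2).$$

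By the definitions of $\Omega$ and $a_1$, the square bracket equals
$$2r\tau B-2a\tilde H+2\mathcal K(\tilde H)+O(\|\tilde H\|_2^2).$$
Inserting this and (9) into (20) gives
$$c_2\tilde H^3+O(\|\tilde H\|_2^4)=2\tau^2\big[r\tau B-a\tilde H+\mathcal K(\tilde H)+O(\tau^2+\|\tilde H\|_2^2)\big].$$
Because $\tilde H$ is symmetric and $O(\tau^{2/3})$, this implies $\|\tilde H\|_2^3=O(\tau^3+\tau^2\|\tilde H\|_2)$. Hence $\tilde H=O(\tau)$.

Set $H=\tilde H/(r\tau)$ and divide by $2r\tau^3$. Since $c_2r^2=2$,
$$H^3+aH-\mathcal K(H)-B=O(\tau).$$
For small $\tau$ this is (7). The matrix $H$ is computable from $S=(UZZ^TU^T)^{1/2}$, so Lemma 4 gives a solution of QP-KKT. ∎

### G. Proof of Theorem 3

We use Construction 1. In this proof, $C$ denotes constants that depend on $p,q,\mu$ but **not on $c_0$**, and $O(\cdot)$ hides factors of at most $k^{Ck}$. Taking $c_0$ large makes $\tau^{1/2}$ outweigh all these factors.

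*Step 1: the instance.* By Lemma 3, the numbers $\nu_*$, $g_l$, $a_l$, $1-t_l$ (for $l\ge1$) and $\theta\beta$ lie in $[k^{-C},k^C]$. The Vandermonde matrix of $t_1,\dots,t_k$ has inverse $O(1)$. So (6) gives $(C_l)_{ij}=O(\tau)$ for $i\ne j$.

Since $\pi_j'$ is cubic, $T_j$ is analytic and $O(1)$ on the complex disc $|v|\le3/4$. The coefficient of $v^r$ in $D_j$ is $(-1)^r(r+1)\sum_ld_{jl}t_l^r$. Hence the $d_{jl}$ exist and are $O(1)$, and
$$D_j(v)=T_j(v)+O(|v|^k),\qquad|v|\le1/2. \tag{21}$$
Thus $C_l=a_lI+O(\tau)$ is positive definite and $\|Y\|_2\le k^C\beta^{-1/2}$. The matrix $X$ is well defined and computable in polynomial time. It has $n=(k+1)m$ columns, and $\|X\|_2\le k^C$. Its columns satisfy
$$\|X_j\|\le k^C\beta^{-1/2}\quad(j\le m),\qquad\|X_j\|\ge k^{-C}\quad(j>m).$$

The matrix $[Y,(I-YY^T)^{1/2}]$ has orthonormal rows. So for every function $f$ with $f(0)=0$,
$$\beta f(G)_{ij}=\sum_{l=1}^kf(g_l)(C_l)_{ij},\qquad i,j\le m. \tag{22}$$

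*Step 2: size of a stationary point.* Let $Z$ be a $\beta^{-3}$-stationary point of $F$. Lemma 1 gives $\|Z\|_2\le k^C$. Since $ZM=(I+\alpha ZZ^T)^{-\kappa}Z$, equation (4) gives
$$\|Z_j\|\le k^C\big(\|E_j\|/\nu_j+\beta^{-3}\big). \tag{23}$$
As $q<1$, we have $\nu_j\ge\sqrt\beta\,\|E_j\|$. Hence $\|Z\|_F\le k^C\beta^{-1/2}$. For $j\le m$, it follows that $1\le\nu_j\le k^C$. For $j>m$, it follows that $k^{-C}\le\|E_j\|\le k^C$, and (23) improves to
$$\beta\|Z_j\|^2=O(\beta^{q-1})=O(\tau^4),\qquad j>m. \tag{24}$$

*Step 3: equations for the weights.* Write $\nu=\nu_*(1+v)$, so that $g_l+\nu=\nu_*(1+vt_l)/t_l$. For $j\le m$ define
$$z_j(v)=\sqrt\beta\,G(G+\nu I)^{-1}e_j,\qquad\text{so that}\qquad z_j'(v)=-\nu_*\sqrt\beta\,G(G+\nu I)^{-2}e_j.$$
By (22), both are $O(1)$ for $\nu\ge1$. Define $v_j$ by $\nu_j=\nu_*(1+v_j)$. From now on, $z_j$ and $z_j'$ are evaluated at $v_j$.

Expanding $M$ in (4) gives, for $j\le m$,
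$$e_j-Z_j=\nu_j(G+\nu_jI)^{-1}\big(e_j-\kappa\alpha ZZ^TZ_j\big)+O(\beta^{-5/2}). \tag{25}$$
In particular $\sqrt\beta Z_j=z_j+O(1/\beta)$. With (24), this gives
$$\beta^{3/2}ZZ^TZ_j=\sum_{i\le m}\langle z_i,z_j\rangle z_i+O(\tau^4).$$

Multiply (25) by $\sqrt\beta X/\nu_j$ and take squared norms. The leading vector $\sqrt\beta X(G+\nu_jI)^{-1}e_j$ is $O(1)$ by (22). Using $\beta\|E_j\|^2=\nu_j^\gamma-1$, we obtain
$$\frac{\nu_j^\gamma-1}{\nu_j^2}=\beta\big[G(G+\nu_jI)^{-2}\big]_{jj}+\frac{2\kappa\alpha}{\nu_*\beta}\Big[\sum_{i\le m}\langle z_i,z_j\rangle\langle z_i,z_j'\rangle+O(\tau^4)\Big].$$

Now multiply by $w_0\nu_*^2$. The left side becomes $(1+v_j)^{\gamma-2}-w_0(1+v_j)^{-2}$. By (22), the first term on the right becomes $\sum_{l\ge1}(w_l-\theta d_{jl})(1+v_jt_l)^{-2}$. Therefore
$$W(v_j)+\theta D_j(v_j)=\theta\Big[\sum_{i\le m}\langle z_i,z_j\rangle\langle z_i,z_j'\rangle+O(\tau^4)\Big]. \tag{26}$$

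*Step 4: recovering $P$.* Equation (26) gives $W(v_j)=O(1/\beta)$. Also $0<1+v_j\le k^C$. By (5), $\bar v=\max_{j\le m}|v_j|$ satisfies $\bar v^{2k+1}=O(1/\beta)$. Hence
$$\bar v\le1/2,\qquad\bar v^{\,k-1}=O(\beta^{-1/3})=O(\tau^4). \tag{27}$$

By (22),
$$\langle z_i,z_j\rangle=\sum_{l=1}^k\frac{(C_l)_{ij}(1-t_l)^2}{(1+v_it_l)(1+v_jt_l)}.$$
For $i\ne j$, expand this and its derivative in $v_j$ in powers of $t_l$. Then (6) gives
$$\begin{aligned}\langle z_i,z_j\rangle&=\tau-\tau^2\sigma^2A_{ij}(v_i^2+v_iv_j+v_j^2)+O(\bar v^{\,k}),\\ \langle z_i,z_j'\rangle&=-\tau^2\sigma^2A_{ij}(v_i+2v_j)+O(\bar v^{\,k-1}).\end{aligned}$$
By (27), their product is $-\tau^3\sigma^2A_{ij}(v_i+2v_j)+O(\tau^4)$. The term $i=j$ of the sum in (26) is $\frac12s(v_j)s'(v_j)+O(1/\beta)$.

Insert these expressions and (21) into (26), and put $x_j=v_j/\sigma$. The terms $\frac12ss'$ cancel, as do the terms with $2v_j$. What remains is
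$$\partial_jP(x)+\frac{W(\sigma x_j)}{\theta\tau^3\sigma^3}=O(\tau\sigma^{-3})=O(\tau^{1/2}), \tag{28}$$
where the last step uses $k\ge6b$.

By (5), $x_jW(\sigma x_j)\ge0$. Multiply (28) by $x_j$ and sum. Lemma 2 gives $\|x\|^2-R^2\le\|x\|$, so $\|x\|\le R+1\le k+1$. Now (5) gives
$$W(\sigma x_j)=O(\sigma^{2k})=O(\tau^{2b}).$$
Since $\theta\ge k^{-C}\tau^b$ and $b\ge4$, the fraction in (28) is $O(\tau\sigma^{-3})$. For large $c_0$ we conclude that
$$\|\nabla P(x)\|=O(\tau^{1/2})\le2^{-k}\le\eta.$$

*Step 5: decoding.* For $j\le m$ we have $\beta\|Z_j\|^2=s(v_j)+O(1/\beta)$. Suppose $\|\tilde Z-Z\|_F\le n^{-c}\|Z\|_F$. Since $n\ge k$ and $\|Z\|_F\le k^C\beta^{-1/2}$,
$$\big|\beta\|\tilde Z_j\|^2-s(v_j)\big|\le k^{C-c}+O(1/\beta).$$
The function $s$ is known, and $s'\le-k^{-C}$ on $[-1/2,1/2]$. Let $c$ exceed $bc_0$ by a sufficiently large constant. Bisection then recovers each $v_j$ within $\sigma/100$, and so each $x_j$ within $1/100$. Lemma 2 yields a solution of QP-KKT. The rounding of Section II leaves $\mu$ unchanged and completes the reduction. ∎
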